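# Budgeted Experiment Design Beyond 1−1/e: The Approximation Threshold Is 1−1/e+Θ(ρ)

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the non-adaptive choice of $k$ single-variable interventions that maximizes the expected number of edges oriented in an essential graph. Ghassami et al. (2018) showed that a greedy algorithm attains a $(1-\frac1e)$-approximation. We determine how far this guarantee can be improved in terms of $\rho$, the expected fraction of undirected edges that an optimal design orients. We give a polynomial-time algorithm with ratio $1-\frac1e+\frac{\rho}{2e}-\epsilon$ on every essential graph. We prove that, unless NP = RP, no polynomial-time algorithm has ratio $1-\frac1e+c_0\rho$, where $c_0$ is an absolute constant. We also construct graphs on which the greedy algorithm has ratio at most $1-\frac1e+2\rho^2$.

## 1. Introduction

Observational data determine a causal directed acyclic graph (DAG) only up to Markov equivalence, and interventions are needed to orient the remaining edges. Much of the literature counts the interventions that full identification requires (Eberhardt et al., 2005; Shanmugam et al., 2015; Choo et al., 2022).

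Ghassami et al. (2018) instead fixed a budget of $k$ single-variable interventions and maximized the number of oriented edges, averaged over the equivalence class. They proved that this objective is monotone and submodular, which gives the greedy algorithm a ratio of $1-\frac1e\approx0.632$. Later work treated trees and the worst-case gain (Ghassami et al., 2019) and larger experiments (Sussex et al., 2021). The uniform sampler of Wienöbst et al. (2023) makes the greedy algorithm run in polynomial time on all graphs. To our knowledge, $1-\frac1e$ remains the best published guarantee for general essential graphs.

Ghassami et al. (2018) evaluate designs by the *discovered edge ratio*, the fraction of undirected edges that get oriented. They report values above 0.9 on synthetic graphs and at least 0.65 on gene regulatory networks. For general coverage problems a large value is of no help: $1-\frac1e$ is optimal even when $k$ sets cover everything (Feige, 1998). This leads to two questions.

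1. Does causal structure allow a better guarantee when the optimal discovered edge ratio $\rho$ is not negligible?
2. If so, how large can the improvement be, and does the greedy algorithm attain it?

**Contributions.** We answer both questions, up to a constant factor in the improvement.

- We give a $(1-\frac1e+\frac{\rho}{2e}-\epsilon)$-approximation, with no restriction on degrees or clique sizes (Theorem 1). The ratio is about 0.75 at $\rho=0.65$ and 0.816 at $\rho=1$.
- We show that no polynomial-time algorithm improves on $1-\frac1e$ by more than $O(\rho)$, unless NP = RP (Theorem 2).
- We show that the improvement obtained by the greedy algorithm can be $O(\rho^2)$, and that its ratio can approach $3/4$ as $\rho\to1$ (Theorem 3).

The main new tool is a locality property of Markov equivalence classes. A single sampled DAG yields a partition of the variables over which a part of the objective is additive.

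We build on the result of Choo and Shiragur (2023) that, in a *fixed* DAG, the interventions orienting an edge form a path in a tree. Optimizing an additive part without loss, while losing $1-\frac1e$ on the rest, is an idea of Sviridenko et al. (2017). Our reduction uses Feige's coverage gadget (see also Manurangsi, 2020) and random degree reduction for Label Cover (Laekhanukit, 2014; Lee and Manurangsi, 2024).

## 2. Problem Description

Let $H=(V,E)$ be the undirected part of the essential graph, with $n$ vertices and $m\ge1$ edges. It is chordal, and every chordal graph arises in this way. The members of the equivalence class correspond to the set $\mathcal G$ of acyclic orientations of $H$ without v-structures. The directed part of the essential graph plays no further role (Andersson et al., 1997; Choo and Shiragur, 2023). From now on, an *orientation* is always acyclic and free of v-structures.

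**Definition 1.** A set $\mathcal I\subseteq V$ *resolves* an edge $f$ in $G\in\mathcal G$ if $f$ has the same direction in all orientations that agree with $G$ on the edges incident to $\mathcal I$. Let $P_f(G)$ be the set of vertices $w$ such that $\{w\}$ resolves $f$.

The resolved edges are exactly those found by the rules of Meek (1995). By Lemma 2 of Ghassami et al. (2018), reproved by Choo and Shiragur (2023), $\mathcal I$ resolves $f$ if and only if it meets $P_f(G)$. The objective is therefore

$$\mathcal D(\mathcal I)=\mathbb E_G\,\big|\{f\in E:\ \mathcal I\cap P_f(G)\neq\emptyset\}\big|,\tag{1}$$

where $G$ is uniform in $\mathcal G$. Such a $G$ can be sampled in polynomial time (Wienöbst et al., 2023).

**Definition 2.** For a budget $1\le k\le n$, let $\mathrm{OPT}=\max_{|\mathcal I|=k}\mathcal D(\mathcal I)$. The *optimal discovered edge ratio* is $\rho=\mathrm{OPT}/m$.

We identify an edge with its set of endpoints. Let $C_f$ be the set of common neighbors of the endpoints of $f$. Let $\partial S$ be the set of vertices outside $S$ with a neighbor in $S$. We write $\mathrm{Pa}$, $\mathrm{Anc}$ and $\mathrm{Des}$ for parents, ancestors and descendants, with square brackets when the vertex itself is included. Constants in $O(\cdot)$ are absolute.

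In an orientation $G$, each $\mathrm{Pa}(v)$ is a clique. Linking $v$ to its last parent $p$ gives a rooted forest $F_G$, drawn with its roots on top. Since $\mathrm{Pa}(v)\subseteq\mathrm{Pa}[p]$, this forest has the same ancestor relation as $G$. We use three standard facts.

- **(F1)** If $u\to v$, then $u$ is a parent of every vertex between them in $F_G$. Every clique is a chain of $F_G$, and every connected set has a *top* vertex that is an ancestor of all the others.
- **(F2)** $\partial\,\mathrm{Des}[v]=\mathrm{Pa}(v)$, and $\mathrm{Des}[v]$ is the component of $v$ in $H-\mathrm{Pa}(v)$.
- **(F3)** An induced path whose first edge points forward is a directed path.

## 3. Proposed Approach

We first locate $P_f$. Suppose $f$ is directed $u\to v$ in $G$. Let $Q_f$ be the component containing $f$ in $H[\mathrm{Anc}[v]\setminus C_f]$. Let $t_f$ be its top vertex, and let $T_f=\mathrm{Des}[t_f]$. All three depend on $G$.

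**Lemma 1.**
(a) If all vertices of a set $\Omega\supseteq f$ have the same parents outside $\Omega$, then $P_f\subseteq\Omega$.
(b) $P_f$ is the path of $F_G$ from $t_f$ to $v$. Moreover, $\partial T_f\subseteq C_f$, and $Q_f$ meets $\mathrm{Pa}[w]$ for every $w\in P_f$.

The proof is in Appendix A.

**Lemma 2.** Let $\theta>0$.
(a) For every orientation $G$, one can find in polynomial time a set $Y$ of at most $m/\theta$ vertices such that each component of $F_G-Y$ contains the heads of at most $\theta$ edges.
(b) There is a family $\mathcal B$ of at most $2m/\theta$ cliques, and a choice of $B_f^1,B_f^2\in\mathcal B\cup\{\emptyset\}$ for each edge $f$, with the following property. Let $R_f$ be the component of $H-(B_f^1\cup B_f^2)$ containing $f$, or $\emptyset$ if there is none. Then every clique of $H$ meets $R_f$ for at most $\theta$ edges $f$.

The proof is in Appendix B.

The next two lemmas hold for any distribution of $G$ in (1). Fix $0<\eta<1$, $\gamma>0$, and a set $X$ such that

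$$\mathcal D(X\cup\{w\})-\mathcal D(X)\le\gamma\quad\text{for all }w\in V.\tag{2}$$

Call $f$ *open* in $G$ if $P_f(G)$ avoids $X$. Condition (2) bounds the average gain of each fixed vertex. The next lemma shows that, after a few edges are discarded, even a vertex chosen with knowledge of $G$ has small gain.

**Lemma 3.** Let $\kappa=\gamma/\eta^3$. Each $G$ has a set $\mathcal L(G)$ of open edges such that:

1. the expected number of open edges outside $\mathcal L(G)$ is $O(\eta m)$;
2. every vertex lies on $P_f(G)$ for at most $\kappa$ edges $f\in\mathcal L(G)$;
3. every clique containing an edge of $\mathcal L(G)$ has at most $\kappa$ edges.

The proof is in Appendix C.

Now apply Lemma 2(b) with $\theta_0=\gamma/\eta^5$. The *type* of $f$ in $G$ is the least $i\in\{1,2\}$ such that $T_f(G)$ meets $B_f^i$, or 0 if there is no such $i$.

Given a second orientation $G'$, apply Lemma 2(a) to it with $\theta_1=\gamma/\eta^6$, and call the resulting components the *parts* of $G'$. An edge $f$ is *local* for $(G,G')$ if $P_f(G)$ lies inside one part of $G'$. Since $f\subseteq P_f(G)$, a part contains at most $\theta_1$ local edges. The following lemma is the key to the algorithm.

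**Lemma 4.** For any $G$ and $G'$, all but $O(\eta m)$ of the following edges are local for $(G,G')$:

- edges of $\mathcal L(G)$ that have type 0 in $G$;
- edges of $\mathcal L(G)\cap\mathcal L(G')$ that have the same nonzero type in $G$ and in $G'$.

The proof is in Appendix D.

The algorithm works with a multiset $\mathcal G'$ of $N$ sampled orientations. For each $G'\in\mathcal G'$ it solves the following linear program.

- For each part $R$ of $G'$, there is a probability distribution $(x_{R,S})$ on the sets $S\subseteq R$ with $|S|\le\eta^{-8}$.
- For each vertex $v$, there is a variable $x_v\in[0,1]$.
- The budget constraint is $\sum_{R,S}|S|\,x_{R,S}+\sum_vx_v\le k$.
- For each $G\in\mathcal G'$ and each edge $f$ open in $G$, there is a variable $z_{f,G}\in[0,1]$ satisfying
$$z_{f,G}\le\sum_{R,S:\ S\cap P_f(G)\ne\emptyset}x_{R,S}\ +\ \mathbf 1[f\text{ is not local}]\sum_{v\in P_f(G)}x_v .$$
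- We maximize $\frac1N\sum w_{f,G}z_{f,G}$, where $w_{f,G}$ is 1 if $f$ is local and $1-\frac1e$ otherwise.

To *round* a solution, draw one set $S$ for each part and select each vertex $v$ with probability $x_v$, all independently. The result $J$ is the union of these choices.

> **Algorithm 1.** Input: $H$, budget $k$, accuracy $\eta$.
>
> 1. Sample $\mathcal G'$, with $N=O(nm^2/\eta^2)$. Let $\hat{\mathcal D}$ be (1) with $G$ uniform in $\mathcal G'$.
> 2. Run the greedy algorithm on $\hat{\mathcal D}$. Its output is a candidate. Let $X$ be its first $\lceil\eta k\rceil$ choices, and set $\gamma=m/(\eta k)$.
> 3. If $k\le\eta^{-10}$, make every $k$-set a candidate and go to step 5.
> 4. For each $G'\in\mathcal G'$, solve the linear program and round it $O(1/\eta)$ times. Turn each $X\cup J$ into a candidate of size $k$, by repeatedly deleting a vertex of least marginal contribution or by adding arbitrary vertices.
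> 5. Output the candidate that maximizes $\hat{\mathcal D}$.

**Theorem 1.** For every $\epsilon\in(0,1)$, Algorithm 1 with $\eta=\Theta(\epsilon^2)$ runs in time $n^{\mathrm{poly}(1/\epsilon)}$. With probability at least $2/3$, its output satisfies

$$\mathcal D(\hat{\mathcal I})\ge\Big(1-\frac1e+\frac{\rho}{2e}-\epsilon\Big)\mathrm{OPT}.$$

*Proof.* The running time is clear from the description. By Hoeffding's inequality and a union bound, with probability at least 0.9 we have $|\hat{\mathcal D}-\mathcal D|\le\eta$ on all subsets of $V$. Assume this event.

Since $\mathrm{OPT}\ge1$, the greedy candidate suffices when $\rho\le\epsilon$. When $\rho>\epsilon$, an additive error $O(\eta m)$ is at most $\epsilon\,\mathrm{OPT}$. So, for an optimal set $\mathcal I^*$, it is enough to find a candidate whose $\hat{\mathcal D}$-value is at least

$$\Big(1-\frac1e\Big)\hat{\mathcal D}(\mathcal I^*)+\frac{\hat{\mathcal D}(\mathcal I^*)^2}{2em}-O(\eta m).\tag{3}$$

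By step 3 we may assume $k>\eta^{-10}$. From here on, $G$ and $G'$ are independent and uniform in $\mathcal G'$. Greedy gains are nonincreasing and sum to at most $m$, so (2) holds for $\hat{\mathcal D}$.

*The additive part is large.* Let $\ell(G')$ be the expectation, over $G$, of the number of edges that are open, local for $(G,G')$, and resolved by $\mathcal I^*$. Let $a_f$ be the probability that $f$ is not open. Let $p_{f,i}$ be the probability that $f$ is in $\mathcal L(G)$, has type $i$, and is resolved by $\mathcal I^*$. Put $q_f=a_f+p_{f,0}+p_{f,1}+p_{f,2}\le1$. By Lemma 3, $\sum_fq_f\ge\hat{\mathcal D}(\mathcal I^*)-O(\eta m)$. Lemma 4 and independence give

$$\begin{aligned}\hat{\mathcal D}(X)+\mathbb E\,\ell(G')&\ge\sum_f\big(a_f+p_{f,0}+p_{f,1}^2+p_{f,2}^2\big)-O(\eta m)\\&\ge\frac12\sum_fq_f^2-O(\eta m)\ \ge\ \frac{\hat{\mathcal D}(\mathcal I^*)^2}{2m}-O(\eta m).\end{aligned}\tag{4}$$

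The second inequality uses $a+p^2/2\ge(a+p)^2/2$ for $a,p\ge0$ with $a+p\le1$. Fix a $G'$ for which $\ell(G')$ is at least its mean.

*The linear program.* Encode $\mathcal I^*$ by setting $x_{R,\mathcal I^*\cap R}=1$ whenever $|\mathcal I^*\cap R|\le\eta^{-8}$. For the other parts set $x_{R,\emptyset}=1$. Set $x_v=1$ for the vertices of $\mathcal I^*$ not yet encoded. There are at most $\eta^8k$ parts of the second kind, and they contain at most $\eta^8k\theta_1=\eta m$ local edges. The optimum of the program is therefore at least

$$\Big(1-\frac1e\Big)\big(\hat{\mathcal D}(X\cup\mathcal I^*)-\hat{\mathcal D}(X)\big)+\frac{\ell(G')}e-\eta m .$$

*Rounding.* If $f$ is local, the sets $S$ that meet $P_f(G)$ belong to one part and are mutually exclusive. Hence $J$ resolves $f$ with probability at least $z_{f,G}$. Any other open edge is resolved with probability at least $1-e^{-z_{f,G}}\ge(1-\frac1e)z_{f,G}$. It follows that

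$$\mathbb E\,\hat{\mathcal D}(X\cup J)\ge\Big(1-\frac1e\Big)\hat{\mathcal D}(\mathcal I^*)+\frac{\hat{\mathcal D}(X)+\ell(G')}e-\eta m,$$

which is at least (3) by (4).

*Restoring the budget.* The size of $J$ is at most a sum of independent variables in $[0,\eta^{-8}]$ with total mean at most $k$. The standard deviation of this sum is at most $\sqrt{\eta^{-8}k}\le\eta k$. So we delete $O(\eta k)$ vertices in expectation.

The marginal contributions of the vertices of a set sum to at most $m$, so each deletion costs at most $m/k$. Thus the candidate has expected value at least (3). Its value lies in $[0,m]$, so with probability at least $\eta$ it is no more than $\eta m$ below its mean. One of the $O(1/\eta)$ repetitions therefore succeeds with probability at least 0.9. ∎

The proof uses uniformity only for sampling. Theorem 1 therefore holds for every prior on $\mathcal G$ that can be sampled.

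## 4. A Matching Lower Bound

An instance of our problem is just a graph and a budget, so a reduction cannot choose the prior or put weights on edges. We show that the uniform prior can nevertheless simulate the following coverage problems.

**Definition 3.** An *$(r,s)$-system* on a ground set $U$ has $r$ *tracks*. Track $j$ consists of pairwise disjoint *blocks* $U_{j,1},\dots,U_{j,s}\subseteq U$. Each block $\lambda=(j,i)$ has a list $A_{\lambda,1},\dots,A_{\lambda,b}$ of subsets of $U_\lambda$, with repetitions allowed and $b$ the same for all blocks. For $\mathcal I\subseteq U$, let $\mathrm{cov}(\mathcal I)$ be the fraction of pairs $(\lambda,l)$ for which $\mathcal I$ meets $A_{\lambda,l}$.

**Lemma 5.** Given an $(r,s)$-system, a budget $k$ and $\xi\in(0,1)$, one can construct a connected chordal graph with $U\subseteq V$ such that, for all $\mathcal I\subseteq V$ with $|\mathcal I|\le k$,

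$$\mathrm{cov}(\mathcal I\cap U)-\xi\ \le\ \frac rm\,\mathcal D(\mathcal I)\ \le\ \mathrm{cov}(\mathcal I\cap U)+\frac{|\mathcal I\setminus U|}{rs}+\xi .$$

The construction takes time polynomial in the size of the system, $k$ and $1/\xi$.

The proof is in Appendix E.

**Lemma 6.** There is an absolute constant $h$ such that, for every fixed positive multiple $r$ of 3, a randomized polynomial-time reduction maps a 3-SAT formula to an $(r,s)$-system and a budget $k=rs/3$ with the following properties.

- If the formula is satisfiable, some $k$-set has $\mathrm{cov}=1$.
- Otherwise, with probability at least $2/3$, every $\mathcal I\subseteq U$ with $|\mathcal I|\le k$ has $\mathrm{cov}(\mathcal I)\le1-e^{-|\mathcal I|/k}+h/r$.

The proof is in Appendix F.

**Theorem 2.** There is an absolute constant $c_0$ such that the following holds for every fixed $\rho\in(0,1]$. Unless NP = RP, no randomized polynomial-time algorithm is a $(1-\frac1e+c_0\rho)$-approximation on connected instances whose optimal discovered edge ratio is at least $\rho$.

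*Proof.* Let $c_0=4(h+4)$. For $\rho>1/6$ the stated ratio exceeds 1, so assume $\rho\le1/6$. Choose a multiple $r$ of 3 with $\frac1{4\rho}\le r\le\frac1{2\rho}$. Apply Lemma 6, and then Lemma 5 with $\xi=1/r$.

If the formula is satisfiable, then $\frac rm\mathrm{OPT}\ge1-\frac1r$, so $\mathrm{OPT}\ge\rho m$. The assumed algorithm then returns a set with

$$\frac rm\mathcal D(\mathcal I)\ge1-\frac1e+c_0\rho-\frac1r\ge1-\frac1e+\frac{h+3}r.$$

Suppose instead that the second conclusion of Lemma 6 holds. Then every $k$-set $\mathcal I$, with $|\mathcal I\cap U|=\beta k$, satisfies

$$\frac rm\mathcal D(\mathcal I)\le1-e^{-\beta}+\frac{1-\beta}3+\frac{h+1}r\le1-\frac1e+\frac{h+1}r,$$

because the middle expression increases on $[0,1]$. Estimating $\mathcal D$ on the returned set by sampling separates the two cases. Hence NP ⊆ BPP, which implies NP = RP. ∎

## 5. Examples for the Greedy Algorithm

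The greedy algorithm does not achieve the guarantee of Theorem 1 at either end of the range of $\rho$. This is so even when it evaluates $\mathcal D$ exactly and breaks ties in the best way.

**Theorem 3.**
(a) There are instances with arbitrarily small $\rho$ on which the greedy algorithm has ratio at most $1-\frac1e+2\rho^2$.
(b) For every $\epsilon>0$, there is an instance with $\rho\ge1-\epsilon$ on which it has ratio at most $\frac34+\epsilon$.

The proof is in Appendix G. It embeds the classical tight examples for greedy coverage into essential graphs.

## 6. Conclusion

We determined the approximability of budgeted experiment design as a function of the portion of the graph that the budget can reveal. Unless NP = RP, the best polynomial-time ratio is $1-\frac1e+\Theta(\rho)$, and the greedy algorithm does not attain it. The constants $\frac1{2e}$ and $c_0$ are far apart, so the exact threshold remains open, in particular at $\rho=1$. The exponent in the running time of Algorithm 1 is large, and we do not claim that the algorithm is practical.

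# Appendices

## A. Proof of Lemma 1

(a) No directed path leaves $\Omega$ and returns to it, since it would return through a common parent and close a cycle. So if we replace the orientation of $H[\Omega]$ by another one, the graph stays acyclic. All parent sets also remain cliques. Any vertex of a chordal graph is a source in some orientation. We can therefore reverse $f$ without changing any edge incident to a vertex outside $\Omega$.

(b) Let $P$ be the tree path from $t_f$ to $v$. A parent of $t_f$ outside $C_f$ would belong to $Q_f$, so $\partial T_f=\mathrm{Pa}(t_f)\subseteq C_f$. By (F1) and (F2), the parents outside $P$ of each vertex of $P$ are exactly $\mathrm{Pa}(t_f)$. Part (a) gives $P_f\subseteq P$.

Let $w\in P$. The connected set $Q_f$ contains both $t_f$ and $v$, so it meets $\mathrm{Pa}[w]$ by (F2).

It remains to show that $w$ resolves $f$. Let $\tilde G$ agree with $G$ on the edges at $w$. By (F2), $\mathrm{Des}[w]$ is the same in both orientations. If $w\in f$ there is nothing to prove. If $w$ lies between $u$ and $v$, then $u\to w$ and $v\in\mathrm{Des}[w]$ force $u\to v$ in $\tilde G$.

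Otherwise $w$ is strictly above $u$. Take a shortest path $h_0,\dots,h_d$ in $H[Q_f]$ from $\mathrm{Pa}[w]$ to $f$. Then $d\ge1$, and $h_1,\dots,h_d$ are strict descendants of $w$. So $h_0\to h_1$ in both orientations. Since $h_{d-1}\notin C_f$, appending the other endpoint of $f$ gives an induced path. By (F3), $f$ has the same direction in $G$ and $\tilde G$. ∎

## B. Proof of Lemma 2

(a) While possible, choose a lowest vertex whose remaining subtree contains the heads of more than $\theta$ edges. Put it in $Y$ and remove that subtree.

(b) Apply (a) to any one orientation, and close $Y$ under lowest common ancestors. This at most doubles its size. Let $\mathcal B=\{\mathrm{Pa}[y]:y\in Y\}$.

If the head of $f$ is some $y\in Y$, assign $\mathrm{Pa}[y]$ to $f$, so that $R_f=\emptyset$. Otherwise the head lies in a component $R$ of $F_G-Y$. This component has at most one vertex $y^+\in Y$ directly above it and at most one vertex $y^-\in Y$ directly below it. Assign $\mathrm{Pa}[y^+]$ and $\mathrm{Pa}[y^-]$ to $f$, using $\emptyset$ for a missing vertex.

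By (F2), every edge leaving $R$ has its outer end in $\mathrm{Pa}[y^+]$ or its inner end in $\mathrm{Pa}[y^-]$. So $R_f\subseteq R^\circ:=R\setminus\mathrm{Pa}[y^-]$. No vertex of $R^\circ$ has a child outside $R$, so distinct sets $R^\circ$ are nonadjacent. A clique therefore meets at most one of them, and each accounts for at most $\theta$ edges. ∎

## C. Proof of Lemma 3

To use (2), we need vertices on the paths $P_f(G)$ that can be named without knowing $G$.

**Lemma 7.** For every edge $f$ and clique $B$, there is a set $Z(f,B)$ of at most two vertices with the following property. In every orientation in which $Q_f$ meets $B$, some $z\in Z(f,B)$ lies on $P_f$ and has $\mathrm{Des}[z]\cap B\ne\emptyset$.

*Proof.* Fix a shortest path $h_0,\dots,h_d$ from $B$ to $f$ in $H-C_f$. If there is none, $Q_f$ never meets $B$. If $d=0$, take $\{h_0\}$. Otherwise take $\{h_0,h_1\}$.

Let $v$ be the head of $f$, and let $a\in Q_f\cap B$. Any vertex of $\mathrm{Anc}[v]\setminus C_f$ that equals or is adjacent to $a$ lies in $Q_f\subseteq P_f$. So if $h_0\in\mathrm{Anc}[v]$, then $z=h_0$ works.

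Suppose $h_0\notin\mathrm{Anc}[v]$. Then $a\to h_0$, and (F3) forces $h_1\to h_0$. Hence $a$ and $h_1$ are adjacent. If $d=1$ or $h_1\to h_2$, then $h_1\in\mathrm{Anc}[v]$. If $h_2\to h_1$, then $h_1\to a$, because minimality makes $a$ and $h_2$ nonadjacent. So again $h_1\in\mathrm{Anc}[v]$. Thus $z=h_1$ works. ∎

*Proof of Lemma 3.* Start with the open edges of $G$. While some vertex $y$ lies on the paths of more than $\kappa$ remaining edges, add $y$ to a set $Y$ and remove those edges. This ensures property 2, and $|Y|\le m/\kappa$. We now bound the number of removed edges.

Apply Lemma 2(b) with $\theta=\gamma/\eta^2$, independently of $G$, and put $Z(f)=Z(f,B_f^1)\cup Z(f,B_f^2)$. Let $\Gamma$ count the ordered pairs of edges $(f,g)$ such that $g$ is open and $Z(f)$ meets $P_g$. By (2), $\mathbb E\,\Gamma\le4\gamma m$.

Let $f$ be removed because of $y\in P_f$. If $Q_f$ avoids $B_f^1\cup B_f^2$, then $R_f\supseteq Q_f$ meets the clique $\mathrm{Pa}[y]$. There are at most $|Y|\theta\le\eta m$ such edges. For every other removed edge, let $z_f\in Z(f)$ be given by Lemma 7.

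Add to $Y$ the lowest vertex of each clique in $\mathcal B$, and close under lowest common ancestors. The resulting set $Y^+$ has size $O(m/\theta)$. Each $\mathrm{Des}[z_f]$ contains a unique highest vertex $y^*$ of $Y^+$. Classify $f$ by $y^*$ and by whether $y\in\mathrm{Des}[z_f]$.

Within a class, the vertices $z_f$ lie on one tree path that ends at $y^*$ and has no other vertex in $Y^+$. If $y\in\mathrm{Des}[z_f]$, then $P_f$ contains the portion of this path below $z_f$. Otherwise it contains the portion above $z_f$. Hence any $f,g$ in one class satisfy $z_f\in P_g$ or $z_g\in P_f$.

The squares of the class sizes therefore sum to at most $2\Gamma$. By Cauchy–Schwarz, the expected number of classified edges is $O\big(\sqrt{(m/\theta)\gamma m}\big)=O(\eta m)$.

For property 3, let $W$ be the set of vertices of degree greater than $d=\sqrt\gamma/\eta$, so that $|W|\le2m/d$. We also remove all open edges inside $W$. A clique containing a remaining edge has at most $d+1$ vertices, and hence at most $d^2\le\kappa$ edges.

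Let $d_v$ count the open edges inside $W$ with head $v$. Their tails form a chain, and the path of each such edge contains its own tail and all lower ones. So there are at least $\frac12\sum_vd_v^2$ incidences between $W$ and the paths of open edges. By (2), $\mathbb E\sum_vd_v^2\le2\gamma|W|$. Hence $\mathbb E\sum_vd_v\le|W|\sqrt{2\gamma}=O(\eta m)$. ∎

## D. Proof of Lemma 4

Primes refer to $G'$. Let $Y'$ be the set that defines the parts of $G'$, so that $|Y'|\le m/\theta_1$. Let $f\in\mathcal L(G)$ be nonlocal, and let $v'$ be its head in $G'$. One of the following holds.

1. $P_f$ meets $Y'$.
2. $P_f$ meets $\mathrm{Des}'[y]$ for some $y\in Y'$ with $v'\notin\mathrm{Des}'[y]$.
3. There is a lowest $y\in Y'$ above $v'$, and $P_f\not\subseteq\mathrm{Des}'[y]$.

Indeed, suppose all three fail. Then the connected set $P_f$ lies in a single child subtree of the lowest $y\in Y'$ above $v'$, or in the tree of $v'$ if there is no such $y$. It also avoids the subtrees rooted at vertices of $Y'$ within that tree. So it lies in one part.

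**Case 1** covers at most $\kappa|Y'|$ edges.

**Case 2.** Both endpoints of $f$ lie outside $\mathrm{Des}'[y]$. For each $y$, at most $\kappa$ edges of $\mathcal L(G)$ lie inside the clique $\mathrm{Pa}'(y)$.

For any other such $f$, some endpoint has no neighbor in $\mathrm{Des}'[y]$. Thus $\mathrm{Des}'[y]$ avoids $C_f\supseteq\partial T_f$. It is connected and meets $T_f$, so it is contained in $T_f$. Its top vertex in $G$ then lies between $t_f$ and a vertex of $P_f$, and hence on $P_f$. That top vertex does not depend on $f$. So Case 2 covers at most $2\kappa|Y'|$ edges.

**Case 3, type 0.** Here $P_f\subseteq T_f\subseteq R_f$, and $P_f$ meets the clique $\mathrm{Pa}'(y)$ by (F2). This covers at most $\theta_0|Y'|\le\eta m$ edges.

**Case 3, equal nonzero types, $f\in\mathcal L(G)\cap\mathcal L(G')$.** Let $Y''$ consist of $Y'$ and the lowest vertex, in $G'$, of each clique in $\mathcal B$. Then $|Y''|\le3m/\theta_0$. Discard the at most $\kappa|Y''|$ edges for which $P'_f$ meets $Y''$.

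For a remaining edge $f$ of type $i$, let $b_f$ be the lowest vertex of $B_f^i$ in $G'$. Both $T_f'$ and $T_f$ meet this clique, so

$$b_f\in T'_f\qquad\text{and}\qquad b_f\in T_f\cup\partial T_f.$$

Group these edges by the highest vertex $z\in Y''$ on the path of $F_{G'}$ from $t'_f$ to $b_f$. Since $P'_f$ avoids $Y''$, the vertex $y$ of Case 3 is the lowest vertex of $Y'$ strictly above $z$. So $y$ is the same throughout a group, and $T'_f\subseteq\mathrm{Des}'[y]$.

Let $f,g$ belong to one group. Both $T'_f$ and $T'_g$ contain $z$, so we may assume $T'_g\subseteq T'_f$. We claim that

$$f\subseteq\partial T_g,\quad\text{or}\quad f\subseteq\partial T'_g,\quad\text{or}\quad P_f\cap P_g\ne\emptyset,\quad\text{or}\quad P'_f\cap P'_g\ne\emptyset.\tag{5}$$

Suppose all four alternatives fail.

*The edge $f$ meets $T_g$.* The connected set $T_g$ meets $T'_f$, since both contain $g$. It is not contained in $T'_f$, since $P_g\not\subseteq\mathrm{Des}'[y]$. So it meets $\partial T'_f\subseteq C_f$, which gives $f\subseteq T_g\cup\partial T_g$. As $f\not\subseteq\partial T_g$, an endpoint of $f$ lies in $T_g$.

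*The edge $g$ lies in $T_f$.* The edge $f$ avoids $T'_g$, since otherwise $t'_g\in P'_f$. As $f\not\subseteq\partial T'_g$, some endpoint of $f$ has no neighbor in $T'_g$. So $T'_g$ avoids $C_f\supseteq\partial T_f$. But $T'_g$ is connected and contains $b_f\in\mathrm{Des}'[z]$, and $b_f\in T_f\cup\partial T_f$. Hence $g\subseteq T'_g\subseteq T_f$.

These two facts show that $t_f$ and $t_g$ are comparable in $G$, and that the lower of them lies on both $P_f$ and $P_g$. This contradiction proves (5).

Only $O(\kappa m)$ pairs satisfy (5). For the first two alternatives, $\partial T_g\cup g$ and $\partial T'_g\cup g$ are cliques, so property 3 of Lemma 3 applies. For the last two, one of the paths contains the top of the other, so property 2 applies.

The squares of the group sizes thus sum to $O(\kappa m)$. By Cauchy–Schwarz, the groups contain

$$O\big(\sqrt{|Y''|\,\kappa m}\big)=O\big(m\sqrt{\kappa/\theta_0}\big)=O(\eta m)$$

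edges. All the earlier counts are also $O(\eta m)$. ∎

## E. Proof of Lemma 5

### E.1 Steering the uniform distribution

Let $H_0$ be a connected chordal graph. A *slot* is a pair $(W,v)$ such that $v\notin W$ and $W\cup\{v\}$ is a clique of $H_0$. A *gadget* on this slot consists of two new vertex sets $J$ and $L$. The set $J$ is a clique, completely joined to $W\cup\{v\}\cup L$. The set $L$ is also completely joined to $W$.

Let $M$ be a sufficiently large integer, at least $|V(H_0)|$ and at least the number of gadgets. We use two kinds of gadget.

- In an *attractor*, $L$ is a clique and $|J|=|L|=p$. The attractor is *small* if $p=M^2$ and *large* if $p=M^4$.
- In a *load*, $L$ is independent, $|J|=M^2$ and $|L|=M^9$. Its $J$–$L$ edges are called *load edges*.

The resulting graph $H$ is connected and has $n\le M^{11}$ vertices. It is chordal, because it is obtained by gluing chordal graphs along cliques.

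An attractor is *active* in an orientation if some edge points from $L$ to $J$. A set of attractors is *realizable* if their slots $(W,v)$ have distinct vertices $v$ and some orientation of $H_0$ has $\mathrm{Pa}(v)=W$ for all of them. A realizable set is *optimal* if it has the largest possible number of large attractors and, subject to this, the largest number of small ones.

**Lemma 8.**
(a) If an attractor on $(W,v)$ is active, then $\mathrm{Pa}(v)$ consists of $W$ and a nonempty subset of $J$. In particular, the set of active attractors is realizable.
(b) In a uniform orientation of $H$, the set of active attractors is optimal with probability at least $1-1/M$.
(c) If there is a load, all but $O(m/M)$ edges are load edges.

*Proof.* (a) Let $\ell\to z$ with $\ell\in L$ and $z\in J$. Then $z\to v$ by (F3), so $\mathrm{Pa}(v)\subseteq W\cup J$. An edge $v\to w$ with $w\in W$ would force $w\to\ell$ and close a cycle.

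(b) Define the weight of a set of attractors as $\prod\binom{2p}p$, and let $\beta^*$ be the weight of an optimal set. We have $2^p\le\binom{2p}p\le4^p$ and $2^{M^4}\ge2^{M^2}4^{M^3}$. So a realizable set that is not optimal has weight at most $2^{-M^2}\beta^*$. Put

$$\Pi=\prod_{\text{attractors}}(p!)^2\prod_{\text{loads}}|J|!\,.$$

Take a topological order of $H_0$ that realizes an optimal set. Insert each attractor of that set just before its vertex $v$, in any internal order. Put all other gadgets at the end, with $J$ before $L$. All parent sets are then cliques, so $|\mathcal G|\ge\beta^*\Pi$.

Conversely, an orientation of $H$ is determined by three pieces of data:

- its restriction to $H_0$;
- its restriction to each gadget;
- for each vertex of $H_0$, its last parent $z$ outside $H_0$, if there is one.

Indeed, the parents of that vertex outside $H_0$ are exactly its neighbors in $\mathrm{Pa}[z]$ within the gadget of $z$.

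The first and third pieces have at most $n^M$ possibilities each. An attractor has $(p!)^2$ inactive orientations and at most $(2p)!$ active ones. A load has at most $n^2|J|!$ orientations, since at most one vertex of $L$ can have a child in $J$. So an active set of weight $\beta$ occurs in at most $n^{4M}\beta\Pi$ orientations. Summing over at most $2^M$ sets bounds the failure probability by $2^MM^{44M}2^{-M^2}\le1/M$.

(c) Each load has $M^{11}$ load edges and $O(M^{10})$ other incident edges. The rest of the graph has $O(M^9)$ edges. ∎

### E.2 The graph

We first pad the system with dummy elements, each belonging to a single block. Give every listed set at least one private dummy, so that the listed sets become distinct and of equal size. Give every block at least one further dummy, lying in no listed set, so that all blocks have equal size. Let $d_\lambda$ be one of these further dummies in block $\lambda$.

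Make the padded ground set a clique $K$. For $\lambda=(j,i)$, let $S_\lambda=U_{j,1}\cup\dots\cup U_{j,i}$. Let $t=\lceil2k/\xi\rceil$. For each $\lambda$, add a clique $\{x_{\lambda,1},\dots,x_{\lambda,t},y_\lambda\}$ completely joined to $S_\lambda$. This is the graph $H_0$. Attach the following gadgets.

- For each $\lambda$ and $a\le t$, attach a load and a small attractor on $(S_\lambda\cup\{x_{\lambda,1},\dots,x_{\lambda,a-1}\},\,x_{\lambda,a})$.
- For each $\lambda$ and $l\le b$, attach large attractors on $(S_\lambda\setminus A_{\lambda,l},\,y_\lambda)$ and on $(S_\lambda\setminus(A_{\lambda,l}\cup\{d_\lambda\}),\,d_\lambda)$.

Let $Z_\lambda$ consist of $x_{\lambda,1},\dots,x_{\lambda,t},y_\lambda$ together with the loads and small attractors of $\lambda$.

### E.3 The optimal sets

Realizing a large attractor with index $(\lambda,l)$ makes $S_\lambda\setminus A_{\lambda,l}$ an initial segment of the order on $K$. This is immediate for the attractor at $d_\lambda$. For the one at $y_\lambda$, it follows from

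$$S_\lambda\setminus A_{\lambda,l}\ \to\ y_\lambda\ \to\ A_{\lambda,l}\ \to\ K\setminus S_\lambda .$$

Initial segments are nested. Sets $S_\lambda\setminus A_{\lambda,l}$ from different tracks are not nested, because of the dummies $d_{j,1}$. Neither are two such sets with the same $\lambda$ and different $l$. So a realizable set has at most $2s$ large attractors, all from one track. If it has $2s$, then $y_\lambda\to x_{\lambda,a}$ throughout that track, which excludes the small attractors of that track.

Conversely, select a track $j$ and one listed set $A_\lambda$ in each of its blocks. Order $H_0$ as follows.

1. For each block $\lambda$ of track $j$ in turn, list $U_\lambda\setminus A_\lambda$ ending with $d_\lambda$, then $y_\lambda$, then $A_\lambda$.
2. List the rest of $K$.
3. For each $\lambda$, list $x_{\lambda,1},\dots,x_{\lambda,t}$, followed by $y_\lambda$ if it has not yet appeared.

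All parent sets are cliques. This order realizes the $2s$ large attractors of the selection and all small attractors of the other tracks. The optimal sets therefore correspond exactly to the $rb^s$ selections.

### E.4 All selections are equally likely

We use the following observation. Let $Z$ be a connected set such that $\partial Z$ is a clique, and suppose the last vertex $w$ of $\partial Z$ has a parent outside $Z\cup\partial Z$. Then $w$ has no parent in $Z$. So $Z\subseteq\mathrm{Des}[w]$ by (F2), and all edges between $\partial Z$ and $Z$ point into $Z$. The hypothesis holds whenever $\partial Z\subseteq K$ is not an initial segment of $K$ and $Z$ avoids $K$.

Fix a selection, and consider an orientation with the corresponding active set. For $\lambda$ in an unselected track, $S_\lambda$ is not an initial segment. So the observation applies to $Z_\lambda$ together with the attractors at $y_\lambda$. Hence all edges between $S_\lambda$ and $Z_\lambda$ point into $Z_\lambda$.

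The observation also applies to every inactive large attractor, with index $(\lambda,l)$ say. Note that $S_\lambda\setminus A_{\lambda,l}$ is not an initial segment.

- For the attractor at $d_\lambda$, this set is the boundary.
- For the attractor at $y_\lambda$ in an unselected track, the last boundary vertex is $y_\lambda$, which has a parent in $A_{\lambda,l}$.
- For the attractor at $y_\lambda$ in the selected track, $y_\lambda$ has a child in $A_\lambda\setminus A_{\lambda,l}$. So the last boundary vertex is the last vertex of $S_\lambda\setminus A_{\lambda,l}$.

The number of orientations with this active set is therefore a product. Each inactive large attractor contributes $(p!)^2$. Each unselected $Z_\lambda$ contributes the same factor, since these graphs are isomorphic and completely joined to $S_\lambda$. The rest of the graph, with its attractors marked, has the same isomorphism type for every selection, because the block sizes are equal and the listed sets have equal size. Hence all selections are equally likely.

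### E.5 The resolved load edges

Assume the active set is optimal. Let $f=\{z,\ell\}$, with $z\in J$ and $\ell\in L$, be an edge of the load at $x_{\lambda,a}$.

*Suppose the track of $\lambda$ is selected.* The induced path $y_\lambda,x_{\lambda,a},z,\ell$ is directed and avoids $C_f$, so $y_\lambda\in P_f$. Every $w\in A_\lambda$ satisfies $y_\lambda\to w\to\ell$. Therefore $A_\lambda\subseteq P_f$.

Let $\Omega$ be the union of $A_\lambda$, $Z_\lambda$ and the active attractor at $y_\lambda$. It is completely joined to $S_\lambda\setminus A_\lambda$. The last vertex of $S_\lambda\setminus A_\lambda$ is $d_\lambda$, which has a parent with no neighbor in $\Omega$. So every vertex of $S_\lambda\setminus A_\lambda$ is a parent of all of $\Omega$.

There are no other parents outside $\Omega$. The other outside neighbors of $\Omega\setminus A_\lambda$ lie in inactive large attractors, which have no outgoing edges by E.4. The parents of a vertex of $A_\lambda$ are $y_\lambda$ and neighbors of $y_\lambda$, so the same applies to them. Lemma 1(a) gives $P_f\subseteq\Omega$.

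*Suppose the track of $\lambda$ is not selected.* Let $\Omega$ consist of $x_{\lambda,a}$, its load and its small attractor. By E.4 and Lemma 8(a), the outside parents of every vertex of $\Omega$ are $S_\lambda\cup\{x_{\lambda,1},\dots,x_{\lambda,a-1}\}$. Again $P_f\subseteq\Omega$.

Now condition on the active set being optimal. By E.4, each pair $(\lambda,l)$ is selected with probability $1/(rb)$. So $\mathcal I\cap U$ resolves an expected fraction exactly $\mathrm{cov}(\mathcal I\cap U)/r$ of the load edges.

A vertex outside $U$ was created for a single block $\lambda$, and it resolves load edges of that block only. It affects at most $t$ loads when the track of $\lambda$ is selected, and at most one load otherwise. It therefore adds at most $\frac1{rs}(\frac1r+\frac1t)$ to the expected fraction.

Multiplying by $r$ and applying Lemma 8(b,c) gives the bounds of Lemma 5 with error $k/t+O(r/M)$. A polynomially large $M$ makes this error at most $\xi$. ∎

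## F. Proof of Lemma 6

A Label Cover instance is a bipartite graph with an alphabet $\Sigma$ and a map $\pi:\Sigma\to\Sigma$ on each edge. A labeling of the vertices satisfies an edge if $\pi$ sends the left label to the right label.

**Proposition 1** (Arora et al., 1998; Raz, 1998). There is a constant $\alpha$ such that, for every fixed $\delta\in(0,\frac12)$, 3-SAT reduces in polynomial time to Label Cover with $|\Sigma|\le\delta^{-\alpha}$ as follows. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a $\delta$ fraction of them.

Let $h=\lceil8\alpha\rceil+2$ and $r=3q$. Choose $\delta$ sufficiently small in terms of $r$.

**Construction.** Let $s$ be the number of Label Cover edges. Replace each edge by $q$ parallel copies, called *tickets*. Give each left vertex as many *clones* as it has tickets. There are $k=qs$ tickets and $k$ clones. The ground set is $U=\{\text{clones}\}\times\Sigma$.

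For each track, make the following choices independently and uniformly.

- At each left vertex, choose a bijection $\tau\mapsto c(\tau)$ from its tickets to its clones.
- At each right vertex, choose a partition of its tickets into numbered groups of size $q$.

Each group $g$ defines the block $\{c(\tau):\tau\in g\}\times\Sigma$. The list of this block has one set for each map $\phi:\Sigma\to g$, namely

$$A_{g,\phi}=\{(c(\tau),\sigma):\ \tau\in g,\ \phi(\pi_\tau(\sigma))=\tau\}.$$

This is an $(r,s)$-system with $rs=3k$.

**Completeness.** Given a satisfying labeling, pair every clone with the label of its vertex. If the right vertex of $g$ has label $a$, then the pair chosen for the clone $c(\phi(a))$ lies in $A_{g,\phi}$. So these $k$ pairs have $\mathrm{cov}=1$.

**Soundness.** Given $\mathcal I$, say that a ticket $\tau$ *supports* $a$ in a given track if $(c(\tau),\sigma)\in\mathcal I$ for some $\sigma$ with $\pi_\tau(\sigma)=a$. Fix $\mathcal I$ with $|\mathcal I|\le k$, and fix a label for each of the $3k$ groups. Let $\Phi$ count the pairs (ticket, track) in which the ticket supports the label of its group.

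First suppose that each such pair independently chooses a uniform clone of its left end and a uniform group of its right end. We claim that $\mathbb E\,\Phi\le2\sqrt\delta\,rk$.

To see this, fix a track. At most a $\sqrt\delta$ fraction of the clones have more than $\delta^{-1/2}$ labels in $\mathcal I$. These clones contribute at most $\sqrt\delta\,k$ in expectation. If the other clones contributed more than $\sqrt\delta\,k$, we could label the instance as follows. Give each left vertex a random label, among those in $\mathcal I$, of a random clone, and give each right vertex the label of a random group. This would satisfy more than a $\delta$ fraction of the edges in expectation, which is impossible. The claim follows.

By independence,

$$\Pr[\Phi\ge hk]\le\frac{(\mathbb E\,\Phi)^{hk}}{(hk)!}\le(2er\sqrt\delta)^{hk}.$$

The actual construction is this independent model, conditioned on the clone maps being bijections and the groups having equal sizes. Since $d!/d^d\ge e^{-d}$, that event has probability at least $e^{-2rk}$. There are at most $(e|\Sigma|)^k$ sets $\mathcal I$ and $|\Sigma|^{3k}$ labelings of the groups. So the probability that some choice has $\Phi\ge hk$ is at most

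$$\big(e^{2r+1}\delta^{-4\alpha}(2er\sqrt\delta)^h\big)^k\le\big(e^{2r+1}(2er)^h\delta\big)^k\le\tfrac13 .$$

Assume that no choice does. Given $\mathcal I$, let $x_{g,a}$ be the fraction of the tickets of $g$ that support $a$. Put $x_g=\sum_ax_{g,a}$ and $\mu_g=\max_ax_{g,a}$. The average of $x_g$ over all groups is at most $|\mathcal I|/k$. The average of $\mu_g$ is at most $hk/(3kq)=h/r$.

The fraction of the list of $g$ that $\mathcal I$ meets is

$$1-\prod_a(1-x_{g,a})\le1-e^{-x_g}+\mu_g .$$

This inequality is trivial when $\mu_g=1$. Otherwise it follows from $1-x_{g,a}\ge e^{-x_{g,a}/(1-\mu_g)}$ and the concavity bound $(1-\mu)(1-e^{-x/(1-\mu)})\le1-e^{-x}$. Averaging over $g$ and applying Jensen's inequality completes the proof. ∎

## G. Proof of Theorem 3

(a) Let $r=s=3q$ with $q\ge2$, let $k=rq$, and let $U=\{o_1,\dots,o_k,g_1,\dots,g_k\}$. Split the $o$'s into $r$ groups of size $q$. Block $(j,i)$ consists of the $i$-th group and the $q$ elements $g_a$ with $a\equiv i+j\pmod r$. For a small rational $\zeta>0$, put

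$$w_a=\frac{1+\zeta}k\Big(1-\frac1k\Big)^{a-1}.$$

Choose the lists so that a random listed set of a block contains one uniform element of its group and, independently, at most one of its $g$'s. The element $g_a$ appears with probability $rw_a$. For small $\zeta$ these probabilities sum to less than 1.

The $o$'s together have coverage 1, and each has coverage $1/k$. Each $g_a$ shares exactly one block with each group. So $g_a$ has coverage $w_a$, of which $w_a/k$ is shared with each $o$ and none with any other $g$.

Apply Lemma 5, and suppose $g_1,\dots,g_{a-1}$ have been chosen. Up to an error of $2\xi$, the marginal gains in units of $m/r$ are:

- $w_a$ for $g_a$, and less for the later $g$'s;
- $\frac1k(1-\sum_{a'<a}w_{a'})\le w_a/(1+\zeta)$ for each $o$;
- at most $\frac1{3k}<\frac1{ek}\le w_a$ for a vertex outside $U$.

For small $\xi$, the greedy algorithm therefore chooses $g_1,\dots,g_k$. Their coverage is $(1+\zeta)\big(1-(1-\frac1k)^k\big)$, and

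$$1-\Big(1-\frac1k\Big)^k\le1-\frac1e+\frac1{ek}=1-\frac1e+\frac3{er^2}.$$

Lemma 5 also gives $1-\xi\le r\rho\le\frac43+\xi$. Since $3/e<2$, the claim follows by taking $\zeta$ and then $\xi$ small.

(b) Use the gadgets of E.1, with $H_0$ a triangle $v_1v_2v_3$ and $k=2$. Attach small attractors on $(\emptyset,v_1)$, $(\{v_1\},v_2)$ and $(\{v_1,v_2\},v_3)$. By Lemma 8, all three are active with probability $1-o(1)$ as $M\to\infty$. Let *zone $i$* consist of $v_i$ and its attractor. For a fixed integer $\mu\ge1$, attach the following loads.

| Slot | Number of loads | Zones |
|---|---|---|
| $(\emptyset,v_1)$ | $\mu$ | 1 |
| $(\{v_2\},v_1)$ | $\mu+1$ | 1, 2 |
| $(\{v_1,v_3\},v_2)$ | $\mu+1$ | 2, 3 |
| $(\{v_1,v_2\},v_3)$ | $\mu$ | 3 |

Suppose all three attractors are active. Then $v_1\to v_2\to v_3$, and every edge between the triangle and a load points into the load. For a load edge $f$ on the slot $(W,v)$, we have $v\in Q_f$. Each vertex of $W$ that follows $v$ lies between $v$ and the head of $f$. So $P_f$ contains $v_i$ for each zone $i$ listed in the table. By Lemma 1(a), $P_f$ is contained in the union of the listed zones and the load itself.

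Measure gains in loads, up to $o(1)$. The set $\{v_1,v_3\}$ resolves all $4\mu+2$ loads, so $\rho=1-o(1)$. The vertex $v_2$ gains $2\mu+2$, while every vertex outside zone 2 gains at most $2\mu+1$. The first greedy choice thus lies in zone 2 and resolves the two middle rows. No vertex then adds more than $\mu$. The ratio is at most $\frac{3\mu+2}{4\mu+2}+o(1)$, which is below $\frac34+\epsilon$ for large $\mu$ and $M$. ∎
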